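# Facility Location and $k$-Median with Fair Outliers for Many Local Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustering with fair outliers, the clients are divided into $\omega$ groups, each with its own outlier budget. If the budgets must be met exactly, facility location is hard to approximate within $\Omega(\log\omega)$. The hard instances, however, scatter every group across the space. We ask what happens when the groups are numerous but local, like the districts of a city.

We show that the difficulty is governed by a *mixing number* $\sigma\le\omega$, which is constant for any number of well-shaped districts. In every metric we give a $(\ln\sigma+O(1+\sqrt{\ln\sigma}))$-approximation that exceeds no outlier budget and needs no LP solver. Its leading term is optimal unless P = NP. In Euclidean space of fixed dimension, we give a polynomial-time approximation scheme for constant $\sigma$ and arbitrary $\omega$. For $k$-median, the two algorithms meet all budgets at $1+\varepsilon$ times the optimal cost, using $O(k\log 2\sigma)$ and $(1+\varepsilon)k$ facilities respectively.

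## 1 Introduction

In *facility location*, we open facilities so as to minimize their opening costs plus the distances that clients travel. In *$k$-median*, a bound $k$ on the number of facilities replaces the opening costs. A few remote clients can dominate either objective, so Charikar et al. [8] allowed some clients to go unserved. A single outlier budget may be spent entirely on one community. The *fair outliers* model [1, 13, 18] prevents this by giving each community its own budget.

Let $(\mathcal M,d)$ be a finite metric space containing candidate facilities $\mathcal F$ and clients $C$. Several clients may share a point. Put $n=|\mathcal F|+|C|$, and let $B(x,r)$ be the closed ball of radius $r$ around $x$.

**Definition 1.1 (Fair Outliers).** The clients are partitioned into groups $C_1,\dots,C_\omega$ with integer budgets $0\le\ell_g<|C_g|$. A nonempty set $S\subseteq\mathcal F$ *serves* the $m_g=|C_g|-\ell_g$ members of $C_g$ nearest to it. Let $\mathrm{conn}_g(S)$ be the sum of their distances to $S$, and let $\mathrm{conn}(S)=\sum_g\mathrm{conn}_g(S)$. Given opening costs $f_i\ge0$, *Facility Location with Fair Outliers* minimizes $f(S)+\mathrm{conn}(S)$, where $f(S)=\sum_{i\in S}f_i$. *$k$-Median with Fair Outliers* minimizes $\mathrm{conn}(S)$ subject to $|S|\le k$.

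Dabas, Khuller and Rivkin [13] motivate these problems by the planning of city services. Citing the $\Omega(\log\omega)$ hardness of [18], they design algorithms that exceed the budgets. Their own hardness reduction, like the reduction from set cover, places many groups at one location and each group at many distant locations.

A city that guarantees coverage to every district, or to each sex within every district, looks very different. It has a great many groups, but few of them meet in any one place. *Is the problem hard because of the number of groups, or because of how they intermingle?* We measure intermingling as follows.

**Definition 1.2 (Mixing Number).** For $x\in\mathcal M$ and $r\ge0$, a group *crosses* $(x,r)$ if it has a member in $B(x,r)$ and a member outside $B(x,2r)$. The *mixing number* $\sigma$ is the largest number of groups that cross a single pair $(x,r)$, or $1$ if that number is zero.

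Clearly $\sigma\le\omega$, and $\sigma$ can be computed in polynomial time.

Call a region $V\subseteq\mathbb R^D$ *$\alpha$-fat* if it fills at least an $\alpha$ fraction of every ball that is centered in $V$ and does not contain $V$.

**Proposition 1.3.** *Consider interior-disjoint $\alpha$-fat polyhedral districts in $\mathbb R^D$. If every group lies in one district and each district holds at most $\tau$ groups, then $\sigma\le 2^D\tau/\alpha$.*

*Proof.* It suffices to consider $r>0$, since the point set is finite. Suppose a group in district $V$ crosses $(x,r)$, and let $j$ be one of its members in $B(x,r)$. Then $B(j,r)$ lies in $B(x,2r)$ and does not contain $V$. Hence $V$ fills at least an $\alpha/2^D$ fraction of $B(x,2r)$. At most $2^D/\alpha$ districts can do so. ∎

Each additional group, however scattered, raises $\sigma$ by at most one.

### 1.1 Our Contributions

We treat the two problems together. For $K\ge\min_i f_i$, let
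$$\mathrm{OPT}_K=\min\{\mathrm{conn}(S): f(S)\le K\}.$$
All our solutions respect every outlier budget exactly. The algorithms are randomized, and the guarantees hold with high probability. Arithmetic on distances is taken to be exact.

**Theorem 1.4.** *In any metric, given $K$ and $\varepsilon\in(0,1]$, one can find in time $\mathrm{poly}(n,1/\varepsilon)$ a set $S$ with*
$$f(S)\le\big((1+\varepsilon)\ln\sigma+O(1/\varepsilon)\big)K\qquad\text{and}\qquad \mathrm{conn}(S)\le(1+\varepsilon)\,\mathrm{OPT}_K.$$

**Theorem 1.5.** *Fix $D$. For an instance $I$ in $\mathbb R^D$, given $K$ and $\varepsilon\in(0,1/2]$, one can find in time $|I|^{(\sigma/\varepsilon)^{O(1)}}$ a set $S$ with*
$$f(S)\le(1+\varepsilon)K\qquad\text{and}\qquad\mathrm{conn}(S)\le(1+\varepsilon)\,\mathrm{OPT}_K.$$

For $k$-median, take $f_i=1$ and $K=k$. For facility location, try all $K=f_i(1+\varepsilon)^t$ with $i\in\mathcal F$ and $0\le t\le\lceil\log_{1+\varepsilon}n\rceil$. One of these values lies between the opening cost of an optimal solution and $1+\varepsilon$ times that cost. Taking $\varepsilon=1/(1+\sqrt{\ln\sigma})$ in Theorem 1.4 gives the first part of the following corollary, and Theorem 1.5 gives the second.

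**Corollary 1.6.** *Facility Location with Fair Outliers has a $(\ln\sigma+O(1+\sqrt{\ln\sigma}))$-approximation in every metric. For constant $\sigma$ and $D$, it has a polynomial-time approximation scheme in $\mathbb R^D$, with any number of groups and arbitrary opening costs.*

To our knowledge, the best previous ratio with exact budgets and unbounded $\omega$ was the $O(\log\omega)$ of Inamdar and Varadarajan [18], even for square districts in the plane. For such districts we obtain $1+\varepsilon$.

Theorem 1.4 also improves on [18] when $\sigma=\omega$. It has the optimal leading constant, and it pays the logarithm on the opening cost alone. It also avoids the ellipsoid method, which [13] identifies as the practical obstacle to meeting the budgets exactly.

The next theorem shows the limits of both algorithms.

**Theorem 1.7.**

1. *For every sufficiently large constant $\sigma$, Facility Location with Fair Outliers is NP-hard to approximate within $\ln\sigma-O(\ln\ln\sigma)$ on instances of mixing number at most $\sigma$. For $k$-median, any finite approximation with $(\ln\sigma-O(\ln\ln\sigma))k$ facilities is NP-hard.*
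2. *If $\sigma$ is unrestricted, a $(1-\varepsilon)\ln\omega$ approximation for facility location is NP-hard even on a line.*
3. *In the plane with $\sigma\le27$, any finite approximation for $k$-median with at most $k$ facilities is NP-hard.*

### 1.2 Organization of the paper

Section 2 discusses earlier work. Section 3 treats general metrics and Section 4 treats Euclidean space. The lower bounds are proved in Appendix A.

## 2 Related Work

***Fairness for Outliers:*** Bera et al. [5] introduced per-group coverage requirements for vertex cover. Inamdar and Varadarajan [18] extended them to set cover and facility location, with upper and lower bounds of order $\log\omega$. For constant $\omega$, Bajpai, Chekuri and Kulkarni [4] obtain a ratio just below $4$ for facility location. Dabas, Khuller and Rivkin [13] obtain ratio $O(1/\varepsilon)$ while exceeding each budget by a factor $1+2\varepsilon$. For $k$-median, the algorithms of [1] and [13] open only $k$ facilities, but exceed the budgets by factors $3k+2$ and $\omega+\varepsilon$ respectively.

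***Sparse Covering:*** Knapsack-cover inequalities [7] give approximations for covering integer programs that are logarithmic in the column sparsity [19], with leading constant one [10]. The closest precedent for Theorem 1.4 is due to Chekuri, Quanrud and Zhang [9], who prove a sparse version of the set cover result of [18]. Their sparsity counts the constraints in which a set participates. That does not help directly here, since every facility can serve every group. Even a small ball may contain many whole groups, and different groups may surround a facility at each distance scale. Lemma 3.3 extracts a sparse covering problem from this situation.

We also use the heavy/light distinction of [5, 18], filtering [20], multiplicative weights [2], and greedy augmentation [17].

***Geometric Clustering:*** Arora, Raghavan and Rao [3] used shifted quadtrees for facility location in the plane. For a single outlier budget in doubling metrics, Friggstad et al. [15] give a scheme for uniform opening costs and a scheme with $(1+\varepsilon)k$ centers. Cohen-Addad, Feldmann and Saulpic [12] give fast schemes that slightly exceed a single outlier budget. From [12] we borrow the idea of repairing badly cut objects with a precomputed approximate solution, and we apply it to whole groups. The mixing number is a metric version of the *density* of a geometric scene, and Proposition 1.3 is the standard packing argument for fat objects [6].

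## 3 Fair Outliers in General Metrics

Assume $\varepsilon\le1/10$, and let $S^*$ attain $\mathrm{OPT}_K$. If $K=0$, opening all free facilities is optimal. Otherwise, discard the facilities with $f_i>K$ and put
$$c_i=f_i/K+\varepsilon/n.$$
Then $\varepsilon/n\le c_i\le1+\varepsilon$ and $c(S^*)\le1+\varepsilon$. Also $f(S)\le Kc(S)$ for every $S$.

For $U\subseteq C_g$, define
$$R_g(U)=\max\{0,|U|-\ell_g\},\qquad a_{g,i}(U,r)=\min\{R_g(U),\,|U\cap B(i,r)|\}.$$
Note that $R_g(U)-a_{g,i}(U,r)=R_g(U\setminus B(i,r))$. Let $U_g(S,r)$ be the set of members of $C_g$ at distance more than $r$ from $S$.

**Lemma 3.1.** *For every nonempty $S$, every $U\subseteq C_g$ and every $r\ge0$,*
$$\mathrm{conn}_g(S)=\int_0^\infty R_g(U_g(S,r))\,dr,\tag{1}$$
$$R_g(U_g(S,r))\ge R_g(U)-\sum_{i\in S}a_{g,i}(U,r).\tag{2}$$

*Proof.* The integrand in (1) counts those of the $m_g$ smallest distances that exceed $r$. Inequality (2) is trivial if some $i\in S$ has $a_{g,i}(U,r)=R_g(U)$. Otherwise it follows from $|U_g(S,r)|\ge|U|-\sum_{i\in S}|U\cap B(i,r)|$. ∎

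### 3.1 Identifying a Radius for Each Group

A *fractional solution* is a positive vector $y$ with $\sum_i c_iy_i=1+\varepsilon$. Its total mass $Y=\sum_iy_i$ satisfies $1\le Y\le2n/\varepsilon$. We write $y(X)$ for the mass of the facilities in $X$.

Given $y$, the *light* clients of group $g$ at radius $r$ are
$$L_g(r)=\{j\in C_g:\ y(B(j,4r))<\varepsilon\}.$$
Let $r_g$ be the least $r\ge0$ for which
$$\sum_i y_i\,a_{g,i}(L_g(r),r)\ge(1-\varepsilon)R_g(L_g(r)).\tag{3}$$
Both sides are right-continuous step functions with polynomially many steps, and both vanish for large $r$. Hence $r_g$ exists and can be computed. Define
$$\Phi(y)=\sum_g\int_0^{r_g}R_g(L_g(r))\,dr,\qquad b_i=\sum_g\int_0^{r_g}a_{g,i}(L_g(r),r)\,dr.$$
The rounding below will have connection cost $O(\Phi(y))$, so we first make $\Phi$ small.

**Lemma 3.2.** *A fractional solution with $\Phi(y)\le(2/\varepsilon)\mathrm{OPT}_K$ can be found with $O(n\log n/\varepsilon^3)$ multiplicative updates.*

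*Proof.* Start from $y_i=(1+\varepsilon)/(c_i|\mathcal F|)$, and put $\eta=\varepsilon^2/(2n)$. Stop if $\Phi(y)=0$. Otherwise let $\beta_i=b_i/\Phi(y)\in[0,1]$ and update
$$y_i\leftarrow \frac{y_i(1+\eta\beta_i/c_i)}{Z},\qquad\text{where } Z=1+\frac{\eta\sum_iy_i\beta_i}{1+\varepsilon}.$$
The result is again a fractional solution. Since (3) fails for $r<r_g$, we have $\sum_iy_i\beta_i\le1-\varepsilon$. Therefore $c(S^*)\ln Z\le\eta(1-\varepsilon)$.

Suppose that $\Phi(y)>(2/\varepsilon)\mathrm{OPT}_K$ before an update. Integrate (2), with $S=S^*$ and $U=L_g(r)$, over $[0,r_g)$ and sum over $g$. This gives $\mathrm{OPT}_K\ge\Phi(y)-\sum_{i\in S^*}b_i$, so $\sum_{i\in S^*}\beta_i\ge1-\varepsilon/2$.

We have $\eta\beta_i/c_i\le\varepsilon/2$, and $\ln(1+x)\ge(1-\varepsilon/4)x$ for $0\le x\le\varepsilon/2$. The update therefore raises $\Psi=\sum_{i\in S^*}c_i\ln y_i$ by at least
$$\eta\big[(1-\varepsilon/4)(1-\varepsilon/2)-(1-\varepsilon)\big]\ge\eta\varepsilon/4.$$
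On the other hand, $y_i\le(1+\varepsilon)/c_i$ always holds, so $\Psi$ never exceeds its initial value by more than $2\ln n$. Thus the supposition fails for one of the first $\lfloor16n\ln n/\varepsilon^3\rfloor+1$ iterates. Return the iterate with the smallest $\Phi$. ∎

### 3.2 Reduction to a Sparse Covering Problem

Fix the solution $y$ of Lemma 3.2, and abbreviate $L_g=L_g(r_g)$ and $R_g=R_g(L_g)$. Call $g$ *active* if $R_g>0$. A facility $i$ is *relevant* to an active group $g$ if $B(i,r_g)$ contains a member of $L_g$. The next lemma is the only use of $\sigma$ in this section.

**Lemma 3.3.** *Each facility is relevant to at most $\sigma$ active groups.*

*Proof.* Among the active groups to which $i$ is relevant, let $g$ have the largest radius $r=r_g$. Pick $j\in L_g\cap B(i,r)$. We show that every active group $h$ to which $i$ is relevant crosses $(i,r)$.

Since $r_h\le r$, the group $h$ has a member in $B(i,r)$. Suppose that $C_h\subseteq B(i,2r)$. Then every facility relevant to $h$ lies in $B(i,3r)\subseteq B(j,4r)$. Only these facilities contribute to (3) for $h$ at radius $r_h$, and each has coefficient at most $R_h$. Their mass is therefore at least $1-\varepsilon$. This contradicts $y(B(j,4r))<\varepsilon$. ∎

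### 3.3 Opening the Facilities

We open facilities in three stages.

1. **Filtering.** Let $\rho_j$ be the least radius with $y(B(j,\rho_j))\ge\varepsilon$. Scan the clients in order of increasing $\rho_j$. Select $j$ if $B(j,\rho_j)$ shares no facility with the ball of an earlier selected client. Open the cheapest facility in each selected ball.
2. **Sampling.** Draw facilities independently, choosing $i$ with probability $y_i/Y$. An active group $g$ is *satisfied* once at least $R_g$ members of $L_g$ lie within $r_g$ of the drawn facilities. Open a drawn facility if it is relevant to a group that was unsatisfied before the draw. Stop when all active groups are satisfied. Let $S_1$ be the set opened in Stages 1 and 2.
3. **Augmentation.** Starting from $S=S_1$, repeatedly add the facility that maximizes $(\mathrm{conn}(S)-\mathrm{conn}(S\cup\{i\}))/c_i$. Stop when no facility reduces $\mathrm{conn}$, or when the $c$-cost added in this stage reaches $(1+\varepsilon)\ln(24/\varepsilon^2)$.

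**Lemma 3.4.** *Stage 2 opens facility $i$ with probability at most $y_i\,(2+\ln(\sigma/\varepsilon))/(1-3\varepsilon)$. With high probability it ends after polynomially many draws.*

*Proof.* Put $\kappa=1-3\varepsilon$ and fix an active group $g$. Let $\Gamma_t$ be the set of members of $L_g$ within $r_g$ of the first $t$ draws. Set $u_t=\varepsilon^{|\Gamma_t|/R_g}$ if $|\Gamma_t|<R_g$, and $u_t=0$ otherwise.

Suppose $|\Gamma_t|<R_g$, and let $q_i=\min\{R_g,|(L_g\setminus\Gamma_t)\cap B(i,r_g)|\}$. Then $q_i\ge a_{g,i}(L_g,r_g)-|\Gamma_t\cap B(i,r_g)|$. By (3) and the lightness of the clients in $\Gamma_t$,
$$\sum_iy_iq_i\ge(1-\varepsilon)R_g-\sum_{j\in\Gamma_t}y(B(j,r_g))\ge(1-2\varepsilon)R_g.$$
By convexity, $\varepsilon^x\le1-(1-\varepsilon)x$ on $[0,1]$. Hence $\mathbb E[u_{t+1}\mid\Gamma_t]\le(1-\kappa/Y)u_t$. An unsatisfied group has $u_t>\varepsilon$, so $g$ is unsatisfied after $t$ draws with probability at most $e^{-\kappa t/Y}/\varepsilon$. This bounds the number of draws.

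Draw $t+1$ is independent of the first $t$. By Lemma 3.3, the probability of opening $i$ is therefore at most
$$\frac{y_i}{Y}\sum_{t\ge0}\min\Big\{1,\frac\sigma\varepsilon e^{-\kappa t/Y}\Big\}\le\frac{y_i}{Y}\Big(1+\frac Y\kappa\big(1+\ln\tfrac\sigma\varepsilon\big)\Big).$$
The claim follows since $Y\ge1$. ∎

**Lemma 3.5.** *We have $\mathrm{conn}(S_1)\le(24/\varepsilon)\mathrm{OPT}_K$, and the final set has $\mathrm{conn}(S)\le(1+\varepsilon)\mathrm{OPT}_K$.*

*Proof.* The ball $B(j,\rho_j)$ meets a selected ball of no larger radius, so Stage 1 opens a facility within $3\rho_j$ of $j$. A member of $C_g\setminus L_g(r)$ has $\rho_j\le4r$. Hence $U_g(S_1,12r)\subseteq L_g(r)$ for all $r$.

After Stage 2, at least $R_g$ members of $L_g$ lie within $r_g$ of $S_1$. Thus $|U_g(S_1,12r)|\le\ell_g$ for all $r\ge r_g$. By (1),
$$\mathrm{conn}(S_1)=12\sum_g\int_0^{r_g}R_g(U_g(S_1,12r))\,dr\le12\,\Phi(y)\le(24/\varepsilon)\mathrm{OPT}_K.$$

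In Stage 3, adding $i$ to $S$ saves exactly $\sum_g\int_0^\infty a_{g,i}(U_g(S,r),r)\,dr$. Apply (2) to $S^*$ with $U=U_g(S,r)$, integrate, and sum over $g$. This shows that the savings of the members of $S^*$ add up to at least $E=\mathrm{conn}(S)-\mathrm{OPT}_K$.

So if $E>0$, the chosen facility $i$ saves at least $c_iE/(1+\varepsilon)$, and the new value of $E$ is at most $Ee^{-c_i/(1+\varepsilon)}$. At termination,
$$E\le\frac{\varepsilon^2}{24}\cdot\frac{24}{\varepsilon}\mathrm{OPT}_K=\varepsilon\,\mathrm{OPT}_K.\qquad∎$$

*Proof of Theorem 1.4.* The balls selected in Stage 1 have disjoint facility sets, each of mass at least $\varepsilon$. That stage therefore has $c$-cost at most $(1+\varepsilon)/\varepsilon$. By Lemma 3.4 and the stopping rule of Stage 3,
$$\mathbb E[c(S)]\le(1+\varepsilon)\Big[\frac1\varepsilon+\frac{2+\ln(\sigma/\varepsilon)}{1-3\varepsilon}+1+\ln\frac{24}{\varepsilon^2}\Big]=(1+O(\varepsilon))\ln\sigma+O(1/\varepsilon).$$
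Lemma 3.5 holds for every outcome. Repeat the rounding $O(\varepsilon^{-1}\log n)$ times and keep the set of least $c$-cost. By Markov's inequality, with high probability its cost is at most $1+\varepsilon$ times the expectation. Rescaling $\varepsilon$ completes the proof. ∎

## 4 Fair Outliers in Euclidean Space

A dynamic program over a quadtree needs a counter for every group that a cell splits, and one cell may split many small districts. We fix the outliers of such groups in advance, which turns out to cost very little.

Throughout this section, $O(\cdot)$ hides constants depending on $D$, $\varepsilon$ is sufficiently small, and $K>0$.

### 4.1 Our Algorithm

A *cell* is a half-open dyadic cube. For a cell $Q$, let $3Q$ be the union of $Q$ and its $3^D-1$ neighbors of the same side. Let $d^+(P,P')$ be the supremum of the distances between points of cells $P$ and $P'$.

**Step 1: Initial solution.** Use Theorem 1.4 to find $A$ with $f(A)=O(\sigma)K$ and $\mathrm{conn}(A)\le2\,\mathrm{OPT}_K$. Let $d_{\min}$ be the least positive distance. Guess $W\in[\mathrm{OPT}_K,2\,\mathrm{OPT}_K]$ if $\mathrm{OPT}_K>0$, and $W=d_{\min}$ otherwise. Polynomially many guesses of the form $2^td_{\min}$ suffice.

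**Step 2: Random shift.** Put
$$\theta=\frac{\varepsilon}{\sigma^2},\qquad\delta=\frac{\varepsilon}{\sigma\log_2(n/\varepsilon)}.$$
Let $\mu$, $s_0$ and $s_1$ be the least powers of two that are at least $\varepsilon^{-1}\log_2(1/\delta)$, $\varepsilon W/n$ and $14W/\delta$ respectively. Place the input in $[0,\Lambda)^D$, where $\Lambda\ge s_1$ is the least power of two for which this is possible. Translate it by a uniformly random vector in $[0,\Lambda)^D$.

The *tree cells* are the cells inside the root $[0,2\Lambda)^D$ that contain an input point and have side at least $s_0/\mu$. There are polynomially many. For any fixed set $X$ of input points and any power of two $s$, a union bound over the coordinates gives
$$\Pr[X\text{ does not lie in one cell of side }s]\le D\cdot\mathrm{diam}(X)/s.\tag{4}$$

**Step 3: Freezing.** For a group $g$ of positive diameter, let $\lambda_g$ be the least power of two that is at least $\mathrm{diam}(C_g)/\theta$. If $C_g$ does not lie in one cell of side $\lambda_g$, *freeze* it. This means that we keep only the $m_g$ members served by $A$, and make each a singleton group with budget $0$.

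By (4), each group is frozen with probability at most $D\theta$. Any feasible choice of served clients for the new instance is feasible for the original one.

**Step 4: Tokens.** A *token* is a pair $(Q,P)$ such that

- $Q$ is a tree cell of side $s\in[s_0,s_1]$, and
- $P\subseteq3Q$ is a cell of side $s/\mu$ that contains a candidate facility.

Its *price* is the least opening cost in $P$.

A token set $T$ gives each tree cell $Q$ with side in $[s_0,s_1]$ a set of *marks*,
$$M(Q)=\{P:(Q,P)\in T\}\ \cup\ \{\mathrm{parent}(P):P\in M(Q'),\ Q'\text{ a child of }Q\}.\tag{5}$$
All other cells have no marks. A mark of $Q$ is one of the $(3\mu)^D$ cells of side $\mathrm{side}(Q)/\mu$ in $3Q$.

The *charge* of a client $j$ is the minimum of $d^+(P_j,P)$ over all $Q\ni j$ and $P\in M(Q)$, where $P_j$ is the cell containing $j$ with the same side as $P$.

Let $N$ be the number of possible tokens, and round every price up to a multiple of $\varepsilon K/N$. This adds at most $\varepsilon K$ to the price of any token set. Let $\gamma$ be a sufficiently large constant. Among token sets of rounded price at most $(1+\gamma\varepsilon)K$ and feasible choices of served clients, find a pair that minimizes the total charge of the served clients.

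**Step 5: Output.** For each chosen token $(Q,P)$, open the cheapest facility in $P$.

By (5), every mark contains an opened facility. So the output has opening cost at most the total price, and connection cost at most the total charge.

### 4.2 Analysis

A cell *splits* a group if it contains some but not all of its members.

**Lemma 4.1.** *After Step 3, each cell splits at most $O(\sigma/\theta^D)$ groups.*

*Proof.* Let $Q$ have side $s$. A group $g$ split by $Q$ is an unfrozen original group, so $s<\lambda_g$. Hence $\mathrm{diam}(C_g)>\theta s$.

Put $r=\theta s/4$, and take a maximal set of clients in $Q$ with pairwise distances greater than $r$. It has $O(\theta^{-D})$ members. Each split group meets $B(x,r)$ for some member $x$. Its diameter exceeds $4r$, so it crosses $(x,r)$. ∎

**Lemma 4.2.** *Step 4 can be carried out exactly in time $|I|^{(\sigma/\varepsilon)^{O(1)}}$.*

*Proof.* Put $t=\log_2\mu$, and let $Q^{(t)}$ be the $t$-th ancestor of $Q$. Missing ancestors have no marks. Define $\chi(\text{root})=\infty$ and
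$$\chi(Q)=\min\Big\{\chi(\mathrm{parent}(Q)),\ \min_{P\in M(Q^{(t)})}d^+(Q,P)\Big\}.\tag{6}$$
Then every client in a leaf $Q$ has charge $\chi(Q)$.

A state of a tree cell $Q$ specifies:

- the marks of $Q$ and of its $t$ nearest ancestors;
- the value $\chi(Q)$;
- for each group split by $Q$, the number of its served members in $Q$;
- the total rounded price of the tokens $(Q',P)$ with $Q'\subseteq Q$.

For each state we compute the least total charge of the served clients in $Q$. The minimum is over choices inside $Q$ that agree with the state and serve exactly $m_g$ members of each group $g$ contained in $Q$. At a leaf, there are no tokens, the state determines the number of served clients, and each pays $\chi(Q)$.

At an internal cell, enumerate its own tokens and the states of its at most $2^D$ children. Check that the recorded marks agree, that (5) and (6) hold, and that the prices add up. A group that meets $Q$ but does not lie in a single child is split by every child that it meets. Check that its counters in the children sum to its counter in $Q$, or to $m_g$ if $Q$ contains the group.

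The subtrees interact only through these quantities. So the table entry is the least sum of the children's entries over all consistent combinations.

It remains to count the states. Since $\mu=O(\varepsilon^{-1}(\log(\sigma/\varepsilon)+\log\log n))$, the marks take
$$(t+1)(3\mu)^D=O(\mu^{D+1})\le(\sigma/\varepsilon)^{O(1)}\log n$$
bits. A finite value of $\chi(Q)$ is determined by an ancestor of $Q$ and one of its possible marks. The price has $O(N/\varepsilon)$ values. By Lemma 4.1, the counters have $n^{O(\sigma/\theta^D)}$ values. ∎

We now bound the cost of freezing. The difficulty is that the clients served by $A$ may be outliers of $S^*$, and very far from it. The next lemma holds in every metric.

**Lemma 4.3.** *There are sets $A_g\subseteq A$, with each facility in at most $\sigma$ of them, that have the following property. The members of $C_g$ served by $A$ have total distance at most $5\,\mathrm{conn}_g(A)+3\,\mathrm{conn}_g(S^*)$ to $S^*\cup A_g$.*

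*Proof.* For $i\in A$, let $h_i=d(i,S^*)/4$. Put $i$ in $A_g$ if $g$ crosses $(i,h_i)$. Then $i$ lies in at most $\sigma$ of the sets.

Let $j\in C_g$ be served by $A$, and let $i$ be its nearest facility in $A$. There are three cases.

- If $i\in A_g$, then $j$ pays at most $d(j,i)$.
- If $d(j,i)>h_i$, then $d(j,S^*)\le d(j,i)+4h_i\le5d(j,i)$.
- Otherwise $g$ meets $B(i,h_i)$ without crossing $(i,h_i)$, so $C_g\subseteq B(i,2h_i)$. Every member of $C_g$ is then at distance at least $2h_i$ from $S^*$. Hence $d(j,S^*)\le5h_i\le3\,\mathrm{conn}_g(S^*)/m_g$.

Summing over the $m_g$ served clients proves the lemma. ∎

**Lemma 4.4.** *Suppose $W$ is guessed correctly. With probability at least $1/2$ over the shift, there is a token set of price at most $(1+O(\varepsilon))K$ and a feasible choice of served clients with total charge at most $\mathrm{OPT}_K+O(\varepsilon)W$.*

*Proof.* We first define client–facility pairs that do not depend on the shift. The *ordinary* pairs of $g$ join its members served by $S^*$ to their nearest facilities in $S^*$. The *backup* pairs of $g$ join its members served by $A$ to their nearest facilities in $S^*\cup A_g$. There are at most $2n$ pairs. By Lemma 4.3, their total length is at most $14\,\mathrm{OPT}_K\le14W$.

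Serve frozen groups by their backup pairs and all other groups by their ordinary pairs. This is feasible after Step 3, and it uses only facilities of
$$S'=S^*\cup\bigcup_{g\text{ frozen}}A_g.$$
For each $i\in S'$, buy a token $(Q,P)$ with $i\in P$ at the following tree cells $Q$:

- the cell of side $s_0$ that contains $i$;
- every cell $Q\not\ni i$ of side $s\in[s_0,s_1]$ with $d(i,Q)\le\delta s$.

Call tokens of the second kind *copies*. By (5), every tree cell $Q$ of side $s\in[s_0,s_1]$ with $d(i,Q)\le\delta s$ now has a mark containing $i$.

*Price.* The tokens of the first kind cost at most $K+\sum_{g\text{ frozen}}f(A_g)$. The sum has expectation at most $D\theta\sigma f(A)=O(\varepsilon)K$.

To bound the copies, we count them as if every facility in the fixed set $S^*\cup A$ received them. At side $s$, a facility has fewer than $3^D$ copies. It has none unless it is within $\delta s$ of a grid hyperplane, which happens with probability at most $2D\delta$. There are $O(\log(s_1/s_0))=O(\log(n/\varepsilon))$ sides, since $\sigma\le n$. The expected price of the copies is therefore at most
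$$O(\delta\log(n/\varepsilon))\cdot f(S^*\cup A)=O(\varepsilon)K.$$

*Charge.* Consider any pair $(j,i)$, and let $r$ be its length. Let $s(j,i)$ be the least side $s\in[s_0,s_1]$ for which the cell of side $s$ containing $j$ is within $\delta s$ of $i$. It exists because $r\le14W\le\delta s_1$. If the pair is used, the charge of $j$ is at most
$$r+2\sqrt D\,s(j,i)/\mu.$$
Call the second term the *detour* of the pair.

If $s(j,i)=2s>s_0$, then $r>\delta s$, and $i$ and $j$ lie in different cells of side $s$. Applying (4) and summing over powers of two,
$$\mathbb E[s(j,i)]\le s_0+\sum_{s<r/\delta}2s\min\{1,Dr/s\}=s_0+O(r\log(1/\delta)).$$
By the choice of $\mu$, the expected detour is $O(s_0+\varepsilon r)$. Summed over all pairs, used or not, this is $O(\varepsilon)W$.

The ordinary pairs have total length $\mathrm{OPT}_K$. The backup pairs of frozen groups have expected total length at most $14D\theta W=O(\varepsilon)W$.

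Thus the price is at most $K+X_1$ and the charge is at most $\mathrm{OPT}_K+X_2$, where $X_1,X_2\ge0$ have expectations $O(\varepsilon)K$ and $O(\varepsilon)W$. By Markov's inequality, with probability at least $1/2$ neither exceeds four times its expectation. ∎

*Proof of Theorem 1.5.* Run the algorithm with $O(\log n)$ independent shifts for every guess of $W$. Keep the output of least connection cost. By Lemmas 4.2 and 4.4, the running time is as claimed, and with high probability
$$f(S)\le(1+\gamma\varepsilon)K,\qquad\mathrm{conn}(S)\le\mathrm{OPT}_K+O(\varepsilon)W.$$
If $\mathrm{OPT}_K>0$, the second bound is $(1+O(\varepsilon))\mathrm{OPT}_K$. If $\mathrm{OPT}_K=0$, it is less than $d_{\min}$, so $\mathrm{conn}(S)=0$. Rescaling $\varepsilon$ completes the proof. ∎

## References

1. M. Almanza, A. Epasto, A. Panconesi, G. Re. $k$-clustering with fair outliers. WSDM 2022.
2. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method. *Theory of Computing*, 2012.
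3. S. Arora, P. Raghavan, S. Rao. Approximation schemes for Euclidean $k$-medians and related problems. STOC 1998.
4. T. Bajpai, C. Chekuri, P. Kulkarni. Covering a few submodular constraints and applications. arXiv:2507.09879.
5. S. K. Bera, S. Gupta, A. Kumar, S. Roy. Approximation algorithms for the partition vertex cover problem. *Theoretical Computer Science*, 2014.
6. M. de Berg, A. F. van der Stappen, J. Vleugels, M. Katz. Realistic input models for geometric algorithms. *Algorithmica*, 2002.
7. R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.
8. M. Charikar, S. Khuller, D. Mount, G. Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.
9. C. Chekuri, K. Quanrud, Z. Zhang. On approximating partial set cover and generalizations. arXiv:1907.04413.
10. A. Chen, D. Harris, A. Srinivasan. Partial resampling to approximate covering integer programs. SODA 2016.
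11. B. Clark, C. Colbourn, D. Johnson. Unit disk graphs. *Discrete Mathematics*, 1990.
12. V. Cohen-Addad, A. E. Feldmann, D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 2021.
13. R. Dabas, S. Khuller, E. Rivkin. Facility location and $k$-median with fair outliers. arXiv:2508.02572.
14. I. Dinur, D. Steurer. Analytical approach to parallel repetition. STOC 2014.
15. Z. Friggstad, K. Khodamoradi, M. Rezapour, M. Salavatipour. Approximation schemes for clustering with outliers. *ACM Transactions on Algorithms*, 2019.
16. M. Garey, D. Johnson. The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics*, 1977.
17. S. Guha, S. Khuller. Greedy strikes back: improved facility location algorithms. *Journal of Algorithms*, 1999.
18. T. Inamdar, K. Varadarajan. On the partition set cover problem. arXiv:1809.06506.
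19. S. Kolliopoulos, N. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 2005.
20. D. Shmoys, É. Tardos, K. Aardal. Approximation algorithms for facility location problems. STOC 1997.
21. L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC 2001.
22. L. Valiant. Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, 1981.

## A Lower Bounds

We use the standard encoding of set cover by groups (compare [5, 18]) and keep track of its mixing number.

*Proof of Theorem 1.7.* Given a set cover instance, create one location for each set, with a facility of cost $1$. Distinct locations are at distance at least $1$. For each element, create a group with $m_g=1$ and one client at each set containing that element.

A set $S$ has $\mathrm{conn}(S)=0$ exactly when it is a cover. Each uncovered element contributes at least $1$ to $\mathrm{conn}(S)$, and can be covered by adding one set. So every facility location solution yields a cover of no greater cost, and the two optima are equal. Moreover, if a cover of size $k$ exists, any finite approximation for $k$-median must return a cover.

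*Part 1.* Set cover with sets of size at most $\sigma$ is NP-hard to approximate within $\ln\sigma-O(\ln\ln\sigma)$ [21]. Make all distances between distinct locations equal to $1$. A ball of radius $r<1$ meets at most $\sigma$ groups. For $r\ge1$, no group crosses $(x,r)$. Hence the mixing number is at most $\sigma$.

*Part 2.* Set cover on $\omega$ elements is NP-hard to approximate within $(1-\varepsilon)\ln\omega$ [14]. Put the locations at consecutive integers on a line.

*Part 3.* Vertex cover is NP-hard on planar graphs of maximum degree $3$ [16]. Such a graph can be drawn in polynomial time on an integer grid of polynomial size, with its edges as internally disjoint grid paths [22].

We subdivide the edges, in the spirit of [11]. Put a new vertex at every interior grid point of each edge's path. If the number of new vertices on a path is odd, add one more at the midpoint of one of its unit segments. Subdividing an edge by two vertices raises the vertex cover number by exactly one, so the problem remains NP-hard.

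Apply the encoding above, with the vertices as locations and the edges as elements. Every group has diameter at most $1$. A group that crosses $(x,r)$ has diameter greater than $r$, so $r<1$. All locations have half-integer coordinates, so at most $9$ of them lie in $B(x,r)$. Each holds at most $3$ groups, and hence $\sigma\le27$. ∎
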